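# Saving Freshness for the Rounds That Count: A Logarithmic Law for Budgeted Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Federated Learning (FL) on fresh datasets, a server pays clients to renew their data from a budget that expires every round. Client selection is usually reduced to minimizing the time-averaged Age of Information (AoI). A trained model, however, does not weigh all rounds equally. We ask how much freshness can be saved for the rounds that count when money cannot be saved. We prove that being evaluated on a fraction $\delta$ of the rounds is worth at most multiplying the budget by $1+\ln(1/\delta)$, for all nondecreasing age penalties, and that this factor is exact. For a prescribed periodic weighting of the rounds, the exact factor is the sum of its one-sided maximal function. We then design a Replay-Based Client Selection algorithm, called RBCS, which determines the best weighted AoI on a $\delta$-fraction of the rounds within an absolute constant, for every instance with prices at most half the budget. Finally, under age-dependent gradient noise and small prices, no joint design of selection and learning from aggregated gradients beats average-AoI minimization by a factor above 1.362. If $b$ rounds of budget can be carried over, the largest gain becomes $\frac12\ln(1+b)+O(1)$.**

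***Index Terms*—Federated Learning, Age of Information, Query Age, Maximal Inequality.**

## I. Introduction

Federated Learning (FL) [1] trains a shared model from data that remain with the clients. When these data go stale, someone must pay to replace them. Wu et al. [2] model this situation with a server that has a fixed budget in each round and buys dataset updates at client-specific prices. All clients train in every round, and the bound on their stochastic gradients grows with the Age of Information (AoI) of their datasets. From a convergence bound, Wu et al. reduce client selection to minimizing the weighted average AoI.

This reduction gives all rounds the same weight. The recursion behind it does not: Eq. (26) of [2] discounts early rounds, and the discounts are dropped in Eq. (27). Moreover, the server controls the weights through its learning rates. It could make many datasets fresh at the same moment, take a large step then, and nearly ignore the other rounds. This raises a natural question. *If the budget expires every round, how much freshness can the server save for the rounds that count?*

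The question poses two challenges. First, the usual Whittle relaxation replaces the per-round budget by an average budget. It therefore permits exactly the saving that the model forbids, and it overestimates the gain exponentially. Second, the server can choose the important rounds together with the schedule, so a lower bound must cover arbitrary sets of rounds.

To address these challenges, we charge each update by the largest average weight of an interval that starts at that update. This charge is a one-sided maximal function, and a covering argument bounds its total. Our contributions are as follows:

- We determine the exact worth, in units of budget, of every periodic weighting of the rounds. For sets of density $\delta$, its supremum is $1+\ln(1/\delta)$, whereas the relaxation gives $1/\delta$.
- We show that AoI deadlines with load $\rho\ge1$ can hold simultaneously in at most a fraction $e^{1-\rho}$ of the rounds. This is tight and improves the bound $1/\rho$ from the classical load argument.
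- We design RBCS and prove that the logarithmic gain is available instance by instance, until the cost reaches a floor set by a single round.
- We prove that average AoI is a near-optimal surrogate for the minimax learning error under an expiring budget, and that this fails when the budget can be saved.

Sec. II states the model and the problems. Sec. III derives the lower bounds, and Sec. IV presents the algorithm and the consequences for learning. Sec. V evaluates the bounds, Sec. VI reviews related work, and Sec. VII concludes. Proofs are in the Appendix.

## II. System Overview and Problem Formulation

### A. Dataset Updates under a Budget

There are $N$ clients and $T$ rounds. Updating client $i$ costs $p_i>0$. In round $t$, the server updates a set $\mathcal N_t$ and spends $y_t=\sum_{i\in\mathcal N_t}p_i$. As in [2], $\Delta_i(0)=0$ and

$$\Delta_i(t)=\mathbb 1_{\{i\notin\mathcal N_t\}}\,[\Delta_i(t-1)+1].$$

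A schedule is *feasible with carry-over $b\ge0$* if

$$\sum_{t\in I}y_t\le B(|I|+b)\quad\text{for every interval $I$ of rounds.}\tag{1}$$

The case $b=0$ is the per-round budget of [2], and we take $b=0$ unless stated otherwise.

The cost of round $t$ is $V_t=\sum_i h_i(\Delta_i(t))$, where the penalties $h_i$ are nonnegative and nondecreasing. An instance is *linear* if

$$V_t=\psi+\sum_i\phi_i(\Delta_i(t)+1),\qquad \phi_i>0,\ \psi\ge0.$$

The time average of this cost is the objective of Problem P2 in [2], up to scaling and an additive constant. Our multiplicative guarantees count ages from one in this way.

Suppose that a client is updated as evenly as possible with real period $\ell\ge1$. Its AoI in a random round is then distributed as $Z_\ell$, where

$$\Pr(Z_\ell\ge a)=(1-a/\ell)_+,\qquad a=0,1,\dots$$

Our benchmark is the value of the Whittle relaxation with average budget $A$:

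$$J(A)=\inf\Big\{\sum_i\mathbb E\,h_i(Z_{\ell_i}) :\ \ell_i\ge1,\ \sum_i p_i/\ell_i\le A\Big\}.\tag{2}$$

**TABLE I: Major Notations**

| Variable | Description |
|---|---|
| $P,\ p_{\max}$ | the sum and the maximum of the prices |
| $M,\ B'$ | $\lfloor B/p_{\max}\rfloor$ and $B-p_{\max}$ |
| $S$ | $\sum_i\sqrt{\phi_ip_i}$, for a linear instance |
| $H_k$ | $1+1/2+\dots+1/k$ |

### B. Problem Formulation

**Q1 (Prescribed rounds).** A *profile* is a nonnegative sequence $w$ of period $L$ with $\sum_{t=1}^Lw_t=1$. Find its *budget multiplier* $C(w)$, the least $c$ such that

$$\liminf_{n\to\infty}\frac1n\sum_{t=1}^{nL}w_tV_t\ge J(cB)$$

for every instance and every feasible schedule.

**Q2 (Chosen rounds).** For a given instance and $\delta\in(0,1]$, find

$$\mathrm{OPT}(\delta)=\liminf_{T\to\infty}\ \min\ \frac1{|E|}\sum_{t\in E}V_t .$$

The minimum is over feasible schedules and sets $E\subseteq\{1,\dots,T\}$ with $|E|\ge\delta T$. Thus $\mathrm{OPT}(1)$ is the usual average-cost optimum.

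**Q3 (Learning).** Find how much the learning error can be reduced by designing the schedule and the learning rule together. Sec. IV-B makes this precise.

## III. Freshness Analysis

We first record elementary properties of the benchmark.

**Lemma 1.** *The function $J$ is nonincreasing and continuous on $(0,\infty)$. For a linear instance and $c\ge1$,*

$$J(cA)\ge\frac{J(A)}c,\qquad J(A)\ge\psi+\frac{S^2}{2A}+\frac12\sum_i\phi_i.\tag{3}$$

For a nonnegative sequence $w$, define its *forward maximal function*

$$w^+(s)=\sup_{a\ge1}\frac1a\sum_{t=s}^{s+a-1}w_t .$$

The next lemma shows that a unit of money spent in round $s$ is worth at most $w^+(s)$ units of average budget.

**Lemma 2.** *Let $w$ be a probability vector on $\{1,\dots,T\}$, extended by zero. Every schedule satisfies*

$$\sum_{t=1}^Tw_tV_t\ \ge\ J\Big(Pw^+(0)+\sum_{s=1}^Ty_s\,w^+(s)\Big).$$

The term $Pw^+(0)$ accounts for the free fresh data at time zero. This charging rule is exact, which answers Q1.

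**Theorem 1 (Exact Budget Multiplier).** *Every profile satisfies $C(w)=\sum_{s=1}^Lw^+(s)$.*

For example, let $w$ be uniform on $m$ consecutive rounds of each period. Then $w^+=1/m$ inside this block, and $w^+=1/(m+d)$ at $d$ rounds before it, for $1\le d\le L-m$. Hence

$$C(w)=1+H_L-H_m.\tag{4}$$

We now allow arbitrary sets of rounds, including sets chosen after the schedule is known.

**Theorem 2 (Logarithmic Law).** *Consider a schedule that is feasible with carry-over $b$, and a set $E$ of $m=\delta T\ge1$ rounds. Then*

$$\frac1m\sum_{t\in E}V_t\ \ge\ J\Big(B\,c_b(\delta)+\frac{P+bB}{m}\Big),\tag{5}$$

*where*

$$c_b(\delta)=\begin{cases}1+b+\ln(1/\delta-b),&\delta\le1/(1+b),\\ 1/\delta,&\text{otherwise.}\end{cases}$$

*In particular, $c_0(\delta)=1+\ln(1/\delta)$, and this factor cannot be reduced.*

The law takes a simple form for deadlines.

**Corollary 1 (Overloaded Deadlines).** *Let $a_i\ge1$ be integer deadlines whose load $\sum_ip_i/(Ba_i)$ is at least $\rho\ge1$. Under every feasible schedule, the rounds in which $\Delta_i(t)<a_i$ for all $i$ have upper density at most $e^{1-\rho}$. This is tight for every $\rho$, even with unit prices and $B=1$.*

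## IV. Algorithm Design and Learning Guarantees

In this section, instances are linear and $M\ge2$, so that $B'\ge B/2\ge p_{\max}$.

### A. The RBCS Algorithm

We take $\psi=0$ here, since $\psi$ only shifts all costs. Number the clients so that $\phi_i/p_i$ is nonincreasing, and put

$$P_i=\sum_{j\le i}p_j,\qquad d_i=1+P_i/B,\qquad D=\frac12\sum_i\phi_id_i .$$

We will show that $D$ bounds the cost of any single late round from below.

The idea of RBCS is to serve the most urgent clients continuously and to interrupt them for the less urgent ones. Each interruption ends with a *replay*, which restores the ages of the interrupted clients. Only the rounds outside the interruptions are *marked*, that is, included in $E$.

To *batch* a list of clients means to cut it, from the front, into maximal consecutive parts of price at most $B$. Each part occupies one round.

---

**Algorithm 1: Replay-Based Client Selection**

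**Input:** a linear instance, $\delta\in(0,1]$, and $\varepsilon\in(0,1/8]$.
**Output:** a periodic schedule with marked rounds.

1. Set $K=4/\varepsilon^3$ and $A=(1-3\varepsilon)B'c_0(\delta)$. Give client $i$ the period $\ell_i=\lceil (S/A)\sqrt{p_i/\phi_i}+Kd_i\rceil$ and the load $p_i/(B'\ell_i)$.
2. Let the *base group* be the longest prefix of clients with total load at most $1-\varepsilon$. Cut the other clients greedily into maximal consecutive groups of load at most $\varepsilon$.
3. Each base client $i$ issues a request at every multiple of $\ell_i$. In each round, serve the pending requests in client order until the next one does not fit. Mark every round, and call this schedule $\mathcal W$.
4. For each further group $\mathcal G=\{j+1,\dots,j'\}$ in order, set $\Lambda=\lceil\varepsilon\ell_{j+1}\rceil$. For $i\in\mathcal G$, set $r_i=\lceil\ell_i/\Lambda\rceil$ and draw an independent uniform phase $\theta_i$ modulo $r_i$. Cut $\mathcal W$ into blocks of $\Lambda$ rounds. Before block $k$, insert an unmarked *gap* with two parts:
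   - **Service.** Batch and update the clients $i\in\mathcal G$ with $k\equiv\theta_i\pmod{r_i}$.
   - **Replay.** List clients $1,\dots,j$ by nondecreasing AoI in $\mathcal W$ at the end of block $k-1$. Batch this list, and update the batches in reverse order.

   Let the resulting schedule be the new $\mathcal W$.

---

**Theorem 3 (Approximate Optimality).** *The output of RBCS is feasible, and its marked rounds have density at least $\delta$. Their expected average cost is at most the right side of*

$$\max\Big\{\frac{S^2}{2B\,c_0(\delta)},\,D\Big\}\ \le\ \mathrm{OPT}(\delta)\ \le\ (1+16\varepsilon)\frac{S^2}{2B'c_0(\delta)}+\frac{8D}{\varepsilon^3},\tag{6}$$

*and both inequalities hold.*

Taking $\varepsilon=1/8$ answers Q2 within an absolute constant. The two sides agree asymptotically when prices are small and $D$ is negligible compared with the first term.

To compare with the true average-AoI optimum, we need a rounding lemma. It follows the relax-and-truncate approach of [3], in a form that is uniform in the number of clients and their weights.

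**Lemma 3.** *Let $\gamma_M=1+(\sqrt M+4)/(M-1)$. For every linear instance, some randomized feasible schedule has $\mathbb EV_t\le\gamma_MJ(B)$ for all $t$.*

**Corollary 2 (Largest Gain).** *Over linear instances with a given $M$, the supremum of $\mathrm{OPT}(1)/\mathrm{OPT}(\delta)$ lies between $(1-1/M)\,c_0(\delta)$ and $\gamma_M\,c_0(\delta)$. It therefore tends to $1+\ln(1/\delta)$ as $M\to\infty$.*

### B. Joint Design of Selection and Learning

Let $q_i>0$ be the aggregation weights, with $\sum_iq_i=1$.

*Assumption 1:* The objective $F=\sum_iq_iF_i$ is fixed, $\mu$-strongly convex and $\beta$-smooth, with minimizer $\omega^*$.

*Assumption 2:* In round $t$, each client computes one stochastic gradient at the broadcast point. Given the past and the current selection, these gradients are independent and unbiased. Client $i$ has variance at most $G_i^2+\sigma_i^2\Delta_i(t)$, where $G_i\ge\sigma_i>0$.

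*Assumption 3:* The server observes only the $q$-weighted sum of the gradients.

Assumption 2 is a variance version of Assumption 4 in [2], with one local step. It treats staleness as noise and does not cover bias or drift. The aggregate has variance at most

$$V_t=\sum_iq_i^2\big(G_i^2+\sigma_i^2\Delta_i(t)\big),$$

which is a linear instance with $\phi_i=q_i^2\sigma_i^2$.

Let $R_T$ be the minimax value of $\mathbb E\|\omega_T-\omega^*\|^2$. The infimum is over all adaptive rules for selecting clients subject to (1), choosing broadcast points, and producing $\omega_T$. The supremum is over possibly random problems that satisfy the assumptions and $\mathbb E\|\omega_0-\omega^*\|^2\le\Omega_0$, for a fixed $\Omega_0>0$.

**Theorem 4 (Value of Joint Design).** *Fix the instance and let $T\to\infty$.*

*(i) A schedule minimizing $\sum_tV_t$, used with learning rates $\eta_t=1/(\beta+\mu t)$, has error at most $(\gamma_M+o(1))J(B)/(\mu^2T)$.*

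*(ii) With carry-over $b$, the gain $\Gamma=\limsup_T J(B)/(\mu^2TR_T)$ satisfies*

$$\Gamma\le\kappa+\tfrac12\ln(1+b),\qquad \kappa=1+\int_0^\infty\frac{e^{-\lambda}}{2+\lambda}\,d\lambda<1.362.\tag{7}$$

*(iii) For every integer $b\ge0$ and every $M$, some instance has $\Gamma\ge\frac12\ln(1+b)$. For $b=0$, some instance has $\Gamma\ge121/120$.*

Thus, under the budget of [2], average-AoI minimization with age-blind learning rates is asymptotically within a factor $1.362\,\gamma_M$ of every competing design.

## V. Performance Evaluation

We evaluate the formulas directly, without simulation. Table II compares three multipliers. The first is $c_b(\delta)$ for large $b$, which is all that an average budget yields. The second is Theorem 2, and the third is (4) with $m=1$.

**TABLE II: Budget Multipliers**

| Fraction $\delta$ | 1/2 | 1/10 | 1/100 | 1/1000 |
|---|---|---|---|---|
| Average budget | 2 | 10 | 100 | 1000 |
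| Expiring budget, best rounds | 1.693 | 3.303 | 5.605 | 7.908 |
| Expiring budget, evenly spaced rounds | 1.500 | 2.929 | 5.187 | 7.485 |

Evenly spaced rounds obtain most, but not all, of the possible multiplier. For deadlines with load 5, the load argument allows all clients to be fresh in 20% of the rounds, while the true limit is about 1.8%.

Large gains for linear costs require many clients. By the Cauchy–Schwarz inequality,

$$S^2\le2D\sum_ip_i/d_i\le2DB\ln(1+P/B),$$

so the floor $D$ is at most a factor $\ln(1+P/B)$ below $S^2/(2B)$. The constants of RBCS are also large, and we present it as a proof of achievability.

## VI. Related Work

**Fresh Data in FL:** The update model is due to Wu et al. [2], with a journal version in [4]. Liu and Wang [5] study incentives for both staleness and data volume, and Dorn et al. [6] choose client-specific windows under drift. Adapting step sizes to unequal noise levels is a known idea [7], and the inverse-variance weighting in Appendix F is classical. The new part of Theorem 4 is the limit on what any budgeted schedule can gain from it.

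**Age of Information:** The square-root bound in (3) goes back to broadcast scheduling [8] and is standard for average AoI [9]. Whittle's relaxation [10] is applied to general age penalties in [11]. Age measured at query times is studied in [12], [13]. In particular, Ildiz et al. [13] show, for one source, that Poisson queries give no gain and that periodic queries never do worse than the time average. Liu and Chen [14] give a multiuser Whittle index policy for query age. We know of no earlier determination of the largest gain under a shared per-round budget.

**Deadlines and Maximal Functions:** Load at most one is the classical necessary condition in pinwheel scheduling [15], and Li et al. [16] allow each source its own violation rate. Corollary 1 concerns the joint event that no deadline is violated. The maximal function is that of Hardy and Littlewood [17], and Appendix C uses the discrete form of Riesz's covering argument [18]. Step 3 of RBCS is rate-monotonic scheduling [19].

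## VII. Conclusion

Under an expiring budget, concentrating on a fraction $\delta$ of the rounds is worth a factor of at most $1+\ln(1/\delta)$ in budget, and this factor is sharp. The gain is too small to repay much loss of training rounds, which explains why average AoI is a good surrogate for the learning error. We have not determined the best constant in (7) for $b=0$, which lies between $121/120$ and $\kappa$. Servers that reweight individual clients by age are also left for future work.

## Appendix

### A. Proof of Lemma 1

With $f=1/\ell$, we have

$$\mathbb E\,h(Z_\ell)=h(0)+\sum_{a\ge1}\big(h(a)-h(a-1)\big)(1-af)_+,$$

which is convex in $f$. Hence $J$ is finite, nonincreasing and convex on $(0,\infty)$, and therefore continuous.

Let $\bar a(\ell)=\mathbb E[Z_\ell+1]$. For an integer $k\ge1$ and $\ell\in[k,k+1]$, we have $\bar a(\ell)=(k+1)(1-k/(2\ell))$. Consequently,

$$\Big(\frac{\bar a(\ell)}{\ell}\Big)'=\frac{(k+1)(k-\ell)}{\ell^3}\le0,\qquad \bar a(\ell)-\frac{\ell+1}2=\frac{(\ell-k)(k+1-\ell)}{2\ell}\ge0.\tag{8}$$

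If $(\ell_i)$ is admissible in (2) for $cA$, then $(c\ell_i)$ is admissible for $A$, and $\bar a(c\ell_i)\le c\,\bar a(\ell_i)$. This gives the first inequality in (3). The second follows from (8) and $S^2\le(\sum_i\phi_i\ell_i)(\sum_ip_i/\ell_i)$. ∎

### B. Proofs of Lemma 2 and Theorem 1

*Lemma 2.* Let $\mathcal R_i$ be the set of update times of client $i$, including time 0. Put $f_i=\sum_{s\in\mathcal R_i}w^+(s)>0$, and draw $t$ from $w$. If $\Delta_i(t)<a$, then $t\in[s,s+a-1]$ for some $s\in\mathcal R_i$. Therefore

$$\Pr(\Delta_i(t)<a)\le\sum_{s\in\mathcal R_i}\ \sum_{t=s}^{s+a-1}w_t\le af_i .$$

Thus $\Delta_i(t)$ stochastically dominates $Z_{\ell_i}$, where $\ell_i=\max\{1,1/f_i\}$. Moreover,

$$\sum_ip_i/\ell_i\le\sum_ip_if_i=Pw^+(0)+\sum_{s=1}^Ty_sw^+(s).$$

The claim follows from (2), since the penalties are nondecreasing. ∎

*Theorem 1.* Write $c^*=\sum_{s=1}^Lw^+(s)$. Apply Lemma 2 to the weights $w_t/n$ on $nL$ rounds. Their maximal function is at most $w^+(s)/n$ for $s\ge1$, and at most $1/n$ at $s=0$. The weighted cost is therefore at least $J(Bc^*+P/n)$. By continuity, $C(w)\le c^*$.

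For the converse, note that the penalties $h_i(a)=(p_i/a_i)\mathbb 1_{\{a\ge a_i\}}$ satisfy $\mathbb E\,h_i(Z_\ell)\ge p_i/a_i-p_i/\ell$. For these penalties,

$$J(A)\ge\sum_ip_i/a_i-A.\tag{9}$$

The supremum defining $w^+(s)$ is attained at some length $a_s\le L$. Indeed, an average over a longer window is a convex combination of the average over a full period and that over a shorter window starting at $s$.

Take $B=1$ and $L$ unit-price clients with deadlines $a_s$ and the penalties above. Update client $s$ in the rounds congruent to $s$ modulo $L$. After the first period, the weighted cost per period is

$$\sum_s\frac{1-a_sw^+(s)}{a_s}=\sum_s\frac1{a_s}-c^*.$$

By (9), this is less than $J(c)$ for every $c<c^*$. ∎

### C. Proofs of Theorem 2 and Corollary 1

*Theorem 2.* Let $e=\mathbb 1_E$. For $\alpha\in(0,1)$, let $O_\alpha=\{1\le s\le T:e^+(s)>\alpha\}$.

Take the first uncovered point of $O_\alpha$ and an interval $I$ starting there with $|E\cap I|>\alpha|I|$. We may assume that $I$ ends by round $T$. Repeating this step covers $O_\alpha$ by disjoint intervals. Their total length is at most $m/\alpha$. There are at most $m$ of them, because each meets $E$. By (1),

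$$\sum_{s\in O_\alpha}y_s\le B\min\{T+b,\ m/\alpha+bm\}.$$

Integrating over $\alpha$ gives

$$\sum_sy_se^+(s)\le bB+Bm\int_0^1\min\Big\{\frac1\delta,\frac1\alpha+b\Big\}d\alpha=bB+Bm\,c_b(\delta).$$

Lemma 2 with $w=e/m$ now yields (5), since $w^+(0)\le1/m$. Sharpness for $b=0$ follows from Theorem 1 and (4), by letting $m\to\infty$ with $m/L\to\delta$. ∎

*Corollary 1.* Use the penalties of (9), and let $E$ consist of the $m$ rounds in which all deadlines hold. The cost on $E$ is zero, so (5) and (9) give

$$\rho\le1+\ln(T/m)+P/(Bm).$$

Along any sequence of horizons on which $m/T$ stays bounded away from zero, the last term vanishes. This proves the bound.

For tightness, take $B=1$ and unit-price clients with deadlines $1,m+1,m+2,\dots,L$. In each period of $L$ rounds, update the client with deadline $a>m$ in round $L-a+1$. Update the client with deadline 1 in each of the last $m$ rounds. All deadlines hold in those $m$ rounds, and the load is $1+H_L-H_m$. Choose the least $L\ge m$ for which this load is at least $\rho$. Then $m/L\to e^{1-\rho}$ as $m\to\infty$. ∎

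### D. Proof of Theorem 3

*Lower bound.* Theorem 2 and Lemma 1 give

$$\mathrm{OPT}(\delta)\ge J(Bc_0(\delta))\ge S^2/(2Bc_0(\delta)).$$

Next, fix $t\ge P/B$ and order the clients by nondecreasing AoI. The total price of client $i$ and its predecessors is at most $B(\Delta_i(t)+1)$. If $\Delta_i(t)<t$, this holds because they were all paid within the last $\Delta_i(t)+1$ rounds. Otherwise it follows from $Bt\ge P$.

Smith's rule [20] states that the $\phi$-weighted sum of cumulative prices is minimized by ordering $\phi_i/p_i$ nonincreasingly. Hence $V_t\ge\sum_i\phi_iP_i/B$. Also $V_t\ge\sum_i\phi_i$, and averaging the two bounds gives $V_t\ge D$. This holds in all but finitely many rounds, so $\mathrm{OPT}(\delta)\ge D$.

*Step 1: Groups.* The periods $\ell_i$ are nondecreasing and satisfy $\ell_i\ge Kd_i$. Each client has load at most $1/K$, and the total load is at most $A/B'=(1-3\varepsilon)c_0(\delta)$.

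Suppose that there are clients outside the base group. Then the base load exceeds $1-2\varepsilon$, so the remaining load $\rho'$ satisfies

$$\rho'\le(1-3\varepsilon)\ln(1/\delta)-\varepsilon.\tag{10}$$

Every further group except the last has load at least $\varepsilon/2$. There are thus at most $2\rho'/\varepsilon+1$ further groups.

*Step 2: The base schedule.* Suppose that a request of client $i$ is pending at the end of round $t$. Consider the longest interval ending at $t$ in which every round ends with a pending request of some client $j\le i$. Let $n$ be its length. The request of client $i$ was issued within this interval.

In each of these $n$ rounds, more than $B'$ is spent on clients $j\le i$. All these payments serve requests issued within the interval. Therefore

$$nB'<\sum_{j\le i}p_j\lceil n/\ell_j\rceil\le(1-\varepsilon)B'n+P_i,$$

and $n<2d_i/\varepsilon\le\varepsilon\ell_i$.

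Every request thus waits fewer than $\varepsilon\ell_i$ rounds and is served before the next request of the same client. In particular, the queue is empty just before each common multiple of the periods, so the schedule is periodic. We extend it, and the later schedules, periodically to all integer times. Consecutive updates of client $i$ are at most $(1+\varepsilon)\ell_i$ apart, so the mean of $\Delta_i+1$ is at most $(1+2\varepsilon)\ell_i/2$.

*Step 3: Replay preserves freshness.* Number the replay batches $0,1,\dots$ from the front of the list. Clients of equal AoI in $\mathcal W$ were last updated in the same round, so their total price is at most $B$. By induction on $a$, batches $0,\dots,a$ therefore contain all clients of AoI at most $a$.

After the replay, batch $a$ has AoI exactly $a$. Each client $i\le j$ thus enters the next block no older than in $\mathcal W$, and remains no older throughout the block. Hence inserting gaps never increases its AoI in a marked round. The new schedule is again feasible and periodic.

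*Step 4: Density.* Batching a list of total price $X$ uses at most $X/B'+1$ rounds, since every batch but the last has price above $B'$. Furthermore,

$$P_j/B'+2\le2d_{j+1}\le2\ell_{j+1}/K\le\varepsilon^2\Lambda/2.$$

A gap whose service part has price $X$ therefore has length at most

$$X/B'+\varepsilon^2\Lambda/2.\tag{11}$$

Let $\rho_{\mathcal G}$ be the load of $\mathcal G$. For every choice of phases, the average of $X/B'$ over the gaps is $\sum_{i\in\mathcal G}p_i/(r_iB')\le\Lambda\rho_{\mathcal G}$. The insertion thus divides the density of marked rounds by at most $\exp(\rho_{\mathcal G}+\varepsilon^2/2)$.

By Step 1 and (10), these exponents sum to at most $(1+\varepsilon)\rho'+\varepsilon^2/2\le\ln(1/\delta)$. The final density is therefore at least $\delta$. If there are no further groups, it equals one.

*Step 5: Cost.* Fix $i\in\mathcal G$ and a marked round in block $k$. Client $i$ was last updated in gap $k-Y$, where $Y$ is uniform on $\{0,\dots,r_i-1\}$. So $\Delta_i+1$ is at most the total length of $Y+1$ gaps and $Y+1$ blocks.

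Given $\theta_i$, (11) bounds the expected length of each gap by

$$\Lambda\rho_{\mathcal G}+p_i/B'+\varepsilon^2\Lambda/2\le2\varepsilon\Lambda,$$

where we used $p_i/B'\le1\le\varepsilon^2\Lambda/4$. Since $\Lambda\le2\varepsilon\ell_i$,

$$\mathbb E[\Delta_i+1]\le(1+2\varepsilon)\Lambda\,\frac{r_i+1}2\le(1+2\varepsilon)(1+4\varepsilon)\frac{\ell_i}2\le(1+7\varepsilon)\frac{\ell_i}2 .$$

By Steps 2 and 3, the last bound holds for every client, on average over the marked rounds of the final schedule. The expected average cost is thus at most

$$\frac{1+7\varepsilon}2\sum_i\phi_i\ell_i\le(1+7\varepsilon)\Big[\frac{S^2}{2A}+(K+1)D\Big].$$

For $\varepsilon\le1/8$, we have $(1+7\varepsilon)/(1-3\varepsilon)\le1+16\varepsilon$ and $(1+7\varepsilon)(K+1)\le8/\varepsilon^3$. Some choice of phases does at least as well as the expectation, and starting from $\Delta_i(0)=0$ only lowers the ages. This proves (6). ∎

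### E. Proofs of Lemma 3 and Corollary 2

*Lemma 3.* Let $(\ell_i)$ attain $J(B)$. A minimizer exists because $\bar a$ is continuous and tends to infinity. Draw independent uniform phases $\theta_i\in[0,\ell_i)$. Client $i$ issues requests in the rounds $\lceil\theta_i+k\ell_i\rceil$, $k\in\mathbb Z$. In every round, the time since its last request is distributed as $Z_{\ell_i}$.

Let $X_t$ be the total price requested in round $t$. If $X_t\le B'$, grant all requests. Otherwise, lay them out as consecutive arcs of lengths $p_i$ on a circle of length $X_t$. Grant those whose starting points fall in an independent, uniformly placed arc of length $B'$, and discard the rest. This costs at most $B'+p_{\max}=B$. Each request is granted with probability $\pi_t=\min\{1,B'/X_t\}$.

Fix $i$ and $t$, and condition on $\theta_i$. Let $t_1>t_2>\cdots$ be the request times of client $i$ up to $t$, and let $Y$ count its most recent consecutive refusals. The variables $X_{t_j}$ have a common law $X$, with mean at most $B+p_{\max}$ and variance at most $p_{\max}B$. Put $\pi=\min\{1,B'/X\}$. By the AM–GM inequality,

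$$\Pr(Y\ge k)=\mathbb E\prod_{j\le k}(1-\pi_{t_j})\le\mathbb E(1-\pi)^k.$$

Summing over $k\ge1$ and using $\mathbb E(X-\mathbb EX)_+\le\frac12\sqrt{\operatorname{Var}X}$, we get

$$\mathbb EY\le\frac{\mathbb E(X-B')_+}{B'}\le\frac{\frac12\sqrt{p_{\max}B}+2p_{\max}}{B'}\le\frac{\gamma_M-1}2 .$$

Finally, $\Delta_i(t)\le t-t_1+Y\lceil\ell_i\rceil$, and $\lceil\ell_i\rceil\le2\bar a(\ell_i)$ by (8). Hence $\mathbb E[\Delta_i(t)+1]\le\gamma_M\bar a(\ell_i)$. The fresh start at time zero only helps. ∎

*Corollary 2.* Theorem 2 and Lemmas 1 and 3 give

$$\mathrm{OPT}(\delta)\ge J(B)/c_0(\delta)\ge\mathrm{OPT}(1)/(\gamma_Mc_0(\delta)).$$

Conversely, take $\psi=0$, $p_i=1$, $B=M$ and $\phi_i=i^{-2}$. Then $S=H_N$ and $D\le1+H_N/(2M)=o(S^2)$. Combine $\mathrm{OPT}(1)\ge S^2/(2M)$ with the upper bound in (6). Let $N\to\infty$ and then $\varepsilon\to0$. ∎

### F. Proof of Theorem 4

*Step 1: Weighted gradient descent.* Fix a schedule and numbers $u_t>0$. Put

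$$W_0=(\beta/\mu)\max_tu_t,\qquad W_t=W_{t-1}+u_t,\qquad \eta_t=\frac{u_t}{\mu W_t}\le\frac1\beta .$$

The map $\omega\mapsto\omega-\eta_t\nabla F(\omega)$ is the gradient of a convex, $(1-\mu\eta_t)$-smooth function, and so it is $(1-\mu\eta_t)$-Lipschitz. For descent along the aggregated gradients, $\Omega_t=\mathbb E\|\omega_t-\omega^*\|^2$ therefore satisfies

$$\Omega_t\le(W_{t-1}/W_t)^2\,\Omega_{t-1}+\eta_t^2V_t.$$

Telescoping gives

$$\Omega_T\le W_T^{-2}\Big(W_0^2\Omega_0+\mu^{-2}\sum_tu_t^2V_t\Big).\tag{12}$$

Taking $u_t=1$ and applying Lemma 3 proves (i).

*Step 2: The minimax error.* Let $I_T$ be the maximum of $\sum_t1/V_t$ over schedules satisfying (1). Round-robin selection shows that $I_T\to\infty$. Take a maximizing schedule and $u_t=1/V_t$. Then $W_0$ is bounded in $T$, so (12) gives $R_T\le(1+o(1))/(\mu^2I_T)$.

Conversely, let $F_i(\omega)=\frac\mu2(\omega-\omega^*)^2$ on $\mathbb R$. Draw $\omega^*$ from the Gaussian law with mean $\omega_0$ and variance $\Omega_0$, and use independent Gaussian noises of the largest allowed variances. Round $t$ reveals exactly $\omega^*$ plus Gaussian noise of variance $V_t/\mu^2$.

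The server's decisions depend on $\omega^*$ only through its past observations. The posterior is therefore Gaussian, with precision

$$1/\Omega_0+\mu^2\sum_t1/V_t\le1/\Omega_0+\mu^2I_T.$$

No estimator has mean squared error below the expected posterior variance. Hence

$$R_T=\frac{1+o(1)}{\mu^2I_T},\qquad \Gamma=\limsup_{T\to\infty}\frac{J(B)\,I_T}{T}.\tag{13}$$

*Step 3: The harmonic mean.* Fix a schedule satisfying (1), and sort its costs as $V_{(1)}\le\dots\le V_{(T)}$. On $(0,1]$, define $v(x)=V_{(\lceil xT\rceil)}/J(B)$. This function is nondecreasing and at least $v_0=\sum_i\phi_i/J(B)$.

Put $x_0=1/(1+b)$ and $\lambda=\ln(x_0/x)$. Define $\Phi(0)=0$ and

$$\Phi(x)=\begin{cases}x_0x/(1+\lambda),&x\le x_0,\\x^2,&x>x_0,\end{cases}\qquad g(x)=\Phi'(x)=\begin{cases}x_0(2+\lambda)/(1+\lambda)^2,&x\le x_0,\\2x,&x>x_0.\end{cases}$$

Then $0<g\le2$. For $x\le x_0$, Bernoulli's inequality gives $1/x-b\le(x_0/x)^{1+b}$. It follows that $\Phi(x)\le x/c_b(x)$ on $(0,1]$.

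Let $z=P/B+b$, and apply (5) and (3) to the $m$ cheapest rounds. Since $c_b\ge1$,

$$\int_0^{m/T}v\ \ge\ \frac{m/T}{c_b(m/T)+z/m}\ \ge\ \Phi(m/T)-\frac zT .$$

Since $g\le2$, we obtain $\int_0^x(g-v)\le(z+2)/T$ for every $x\in[0,1]$.

Convexity of the reciprocal gives $1/v\le1/g+(g-v)/v^2$. The superlevel sets of $v^{-2}$ are initial intervals, and $v^{-2}\le v_0^{-2}$. Integrating $g-v$ over these level sets yields

$$\frac{J(B)}T\sum_t\frac1{V_t}=\int_0^1\frac{dx}{v}\le\int_0^1\frac{dx}g+\frac{z+2}{v_0^2\,T}.$$

The error term does not depend on the schedule. Finally,

$$\int_0^1\frac{dx}g=\int_0^\infty e^{-\lambda}\frac{(1+\lambda)^2}{2+\lambda}\,d\lambda+\int_{x_0}^1\frac{dx}{2x}=\kappa+\frac12\ln(1+b).$$

Together with (13), this proves (ii).

*Step 4: Examples.* In both examples, prices equal one, $B=M$ and $G_i=\sigma_i$.

First, take $N=M(b+1)$ clients of equal weight $\phi$, and update all of them at each multiple of $b+1$. An interval containing $k$ such rounds has length at least $(k-1)(b+1)+1$, so (1) holds. The cost $V_t$ cycles through $N\phi,2N\phi,\dots,(b+1)N\phi$, while $J(B)\ge N\phi(b+2)/2$ by (3). Thus (13) gives

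$$\Gamma\ge\frac{b+2}{2(b+1)}H_{b+1}\ge\frac12\ln(1+b).$$

For $b=0$, take three groups of $M$ clients, with weights $4$, $1$ and $1$. Update the groups in the repeating order $1,2,1,3$. Eventually $V_t$ alternates between $10M$ and $12M$, while $J(B)\ge11M$ by (3). Hence

$$\Gamma\ge\frac{11}2\Big(\frac1{10}+\frac1{12}\Big)=\frac{121}{120}.\qquad∎$$
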